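# UAV-assisted Hierarchical Federated Learning: Optimal Flight Time for Smooth Non-convex Training in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract—** When unmanned aerial vehicles (UAVs) cannot cover all the devices that train a federated model, they must fly to them. A tour of $N_d$ devices spread over a disk of radius $R$ has length of order $R\sqrt{N_d}$. This paper shows that unbiased training need not pay this price. We consider $L$-smooth non-convex losses with exact local gradients and initial gap $\Delta$, and $N_u\le N_d$ UAVs of speed $v$ that share a backhaul and choose their starting positions. For every known planar layout and all data weights, we reach an $\varepsilon$-stationary point in expected flight time
$$O\Big(\frac{R}{vN_u}\cdot\frac{L\Delta}{\varepsilon^2}\Big),$$
plus a start-up term that is dominated for small $\varepsilon$. The leading term does not depend on the number of devices and has no logarithmic factor. Airtime is counted separately, and the algorithm uses no more edge exchanges, in order, than the best variance-reduced methods. We also prove a matching lower bound for high-dimensional losses and small $\varepsilon$. It holds with probability $1-O(N_u/N_d)$ for equally weighted, uniformly placed devices, when exchanges are confined to footprints whose total area is a small constant fraction of the disk. In three dimensions, no bound independent of $N_d$ is possible.

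**Index Terms—** Hierarchical federated learning, stochastic geometry, unbiased aggregation, optimal transport, lower bounds, UAVs.

## I. Introduction

Future wireless networks are expected to train models on data that never leave the edge devices. In hierarchical federated learning (HFL), edge servers combine the updates of nearby devices, and a base station (BS) combines the results. UAVs are attractive edge servers because they can be placed where the links are good.

Zhagypar et al. [1] study this architecture with hovering UAVs. They use stochastic geometry to compute link success probabilities, and divide the aggregation weights by these probabilities to remove the bias toward well-connected devices. Their aim is to learn how the number and height of the UAVs determine the training time. They give an upper bound for one algorithm, which deteriorates as the links weaken, and they explore the design question by simulation.

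A UAV can also repair a weak link by flying to the device. The design question then becomes: *how long must a fleet fly to train the unbiased global model?* We answer it up to an absolute constant. Stochastic geometry again supplies the weights, but we apply it to random routes of our own choosing.

### A. Related Work

Trajectory design for federated learning is studied in [2]–[4], which optimize a route against a convergence bound or a surrogate for it. The closest formulation is FedEx [5], where transporters repeatedly tour their assigned devices and the convergence bound grows with the tour time. These works do not give a lower bound over all learning algorithms.

Put $\Gamma=L\Delta/\varepsilon^2$. A tour of $N_d$ uniform points has length of order $R\sqrt{N_d}$ [6], so gradient descent with a tour in every step flies a distance $O(R\sqrt{N_d}\,\Gamma)$. SPIDER and PAGE [7], [8] need only $O(\sqrt{N_d})$ devices per step. Touring their minibatches gives $O(RN_d^{1/4}\Gamma)$, which is the best bound we know how to obtain directly from earlier work. Peng, Tang and Jia [9] recently proved that these methods make an optimal number of oracle calls under individual smoothness. Their model has no geometry.

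Several of our ingredients have antecedents. Nested gradient differences come from [10]. Power diagrams with prescribed areas come from [11], and turning a monotone map into a Lipschitz one is Minty's device [12]. Integration along random lines is classical in stereology, and our iterated weights resemble higher-order bias corrections [13]. Our hard instance is a variant of that of [9], which builds on [14].

### B. Contributions and Organization

- We construct a random route of length $O(R)$ such that $s$ independent flights estimate any weighted mean of device vectors without bias and with variance $O(s^{-2})$. It exists for every planar layout (Theorem 1).
- We give an HFL algorithm with $O(\Gamma)$ global updates, as in gradient descent, and expected flight time $O(R/(vN_u))$ per update after start-up. It needs no bound on gradients or on heterogeneity along the trajectory (Theorems 2 and 3).
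- We prove a converse for adaptive trajectories, unlimited messages and any subexponential number of local oracle calls (Theorem 4). For uniform layouts, small footprints and small $\varepsilon$, it matches our flight time and our number of exchanges (Corollary 1).

Section II gives the model and Section III the algorithm. Section IV bounds the aggregation errors, and Section V treats convergence and latency. Section VI draws design conclusions, and Section VII concludes. Throughout, $c$ and $C$ denote positive absolute constants.

## II. System Model

### A. Network Model

Devices $k=1,\dots,N_d$ lie at known positions $x_k$ in a disk of radius $R$. They have known weights $p_k>0$ that sum to one. There are $N_u\le N_d$ UAVs at height $h$, with horizontal speed at most $v$. The algorithm chooses their initial positions. The UAVs are connected to the BS through the backhaul. Only the devices hold data, and they do not communicate with each other.

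### B. Channel Model and Costs

An *exchange* is a successful round trip between a UAV and a device. It is *near* if their horizontal distance is at most the footprint radius $r=r(h)\ge0$, and *far* otherwise. Link outcomes are independent of the losses, and failed transmissions are repeated. Our algorithm communicates only with a device directly below a UAV, so it works for every $r$.

The fleet may hover while it communicates, and we count flight and radio costs separately:

- $\mathcal T$ is the *flight time*, during which at least one UAV moves.
- $\mathcal D\le N_uv\mathcal T$ is the total distance flown.
- $X$ is the number of exchanges, and $X_{\rm far}$ is the number of far ones.

### C. Learning Task

The objective is $f=\sum_kp_kF_k$ on $\mathbb R^d$. Device $k$ has an exact oracle for the value and gradient of $F_k$.

**Assumption 1.** Each $\nabla F_k$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

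**Assumption 2.** At the initial point, $\sum_kp_k\|\nabla F_k(0)-\nabla f(0)\|^2\le\zeta^2$. The value $\zeta=\infty$ is allowed.

An algorithm is *$\varepsilon$-accurate* if its output satisfies $\mathbb E\|\nabla f(\hat w)\|^2\le\varepsilon^2$ on all such instances, in every dimension. We assume $\Gamma=L\Delta/\varepsilon^2\ge1$. For a family $y=(y_k)$ of vectors, write
$$\mu(y)=\sum_kp_ky_k,\qquad \|y\|_p^2=\sum_kp_k\|y_k\|^2 .$$

## III. Proposed UAV-assisted HFL with Random Flight Lines

All random routes are planned in an auxiliary square in which the data weights are spread out evenly.

**Definition 1.** A *chart* is a $4R$-Lipschitz map $\Pi:[0,1]^2\to\mathbb R^2$ together with disjoint sets $B_k$ of area $p_k/4$ on which $\Pi=x_k$.

Lemma 1 below shows that a chart always exists. Put $\tilde y=4\sum_ky_k\mathbb 1_{B_k}$, so that
$$\int\tilde y=\mu(y),\qquad\int\|\tilde y\|^2=4\|y\|_p^2.\tag{1}$$
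A UAV above $\Pi(\xi,z)$ can evaluate $\tilde y(\xi,z)$ with at most one exchange. A chart path of length $\ell$ can be flown in time $4R\ell/v$.

**Definition 2 (Line rule of order $s$).** Draw three groups of $s$ lines
$$z_\ell(\xi)=a_\ell\xi+b_\ell \bmod 1,\qquad 0\le\xi\le1,$$
where all $a_\ell,b_\ell$ are independent and uniform on $[0,1]$. For fixed $\xi$, let $\rho_i$ be the empirical probability measure of the heights $z_\ell(\xi)$ of group $i$, on the circle $\mathbb R/\mathbb Z$. Let $\rho_i^\circ=\rho_i-1$, where $1$ is the uniform measure. Let $\mathsf S$ keep the Fourier modes $|\nu|\le s$ in the variable $z$. Define
$$\phi_1=\mathsf S\rho_1^\circ,\qquad\phi_2=\mathsf S(\phi_1\rho_2^\circ).$$
Give a line of group 1, 2 or 3 the weight $\omega_\ell(\xi)=1$, $-\phi_1(\xi,z_\ell(\xi))$ or $\phi_2(\xi,z_\ell(\xi))$, respectively. With independent uniform abscissas $\xi_{\ell i}$, set
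$$\hat I(g)=\frac1{s^2}\sum_\ell\sum_{i=1}^s\omega_\ell(\xi_{\ell i})\,g\big(\xi_{\ell i},z_\ell(\xi_{\ell i})\big).$$

For a fleet, divide the chart into $m^2$ equal squares, with one UAV for each. Apply an independent line rule to $\tilde y$ in every square, after rescaling it to unit size. The average of the $m^2$ results is denoted by $\hat\mu(y)$.

**Definition 3 (Point rule).** Divide the chart into $m$ equal horizontal rows. For each step $t$, draw an independent uniform point in every row. Let $\check\mu_t(y)$ be the average of $\tilde y$ over these $m$ points.

We now set the parameters:
$$m=\max\{1,\lfloor\sqrt{N_u/35}\rfloor\},\qquad J=\min\{j\ge1:2^jm\ge\sqrt{N_d}\},$$
$$N_0=\min\big\{N_d,\ 1+\lceil24\zeta^2/\varepsilon^2\rceil\big\}.$$
Then $m^2\ge N_u/140$ and $2^Jm\le2\sqrt{N_d}$. We use $32m^2$ UAVs for points, and $m^2$ UAVs each for lines, full tours and start-up. If $N_u<35$, one UAV performs all tasks in turn.

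Let $G^t=(\nabla F_k(w^t))_k$, with $G^t=G^0$ for $t<0$. *Round* $n$ consists of steps $nm,\dots,nm+m-1$. Put
$$Y^j_i=G^{i2^jm},\qquad i_j=\lfloor n2^{-j}\rfloor,\qquad\vartheta_j=n2^{-j}-i_j+1\in[1,2).$$
Level $j$ predicts the current gradients by linear extrapolation from two old ones:
$$P_j(n)=(1+\vartheta_j)Y^j_{i_j-1}-\vartheta_jY^j_{i_j-2},\qquad D_j(n)=P_j(n)-P_{j+1}(n).$$
For a step $t$ of round $n$, telescoping gives
$$G^t=\sum_{t'=1}^tc_{t,t'}(G^{t'}-G^{t'-1})+\sum_{j=1}^{J-1}D_j(n)+P_J(n).\tag{2}$$
Here $c_{t,t'}=1$ for $t'>(2i_1-2)m$, $c_{t,t'}=-\vartheta_1$ for $(2i_1-4)m<t'\le(2i_1-2)m$, and $c_{t,t'}=0$ otherwise. Thus $|c_{t,t'}|\le2$, and it vanishes unless $t-t'<6m$.

In every round, each line UAV flies three fresh lines, one for each group. For $1\le j<J$ and $i\ge2$, define the window
$$W_{j,i}=\{(i-1)2^j,\ \dots,\ (i-1)2^j+2^{j-1}-1\}.$$
Let $\hat\mu_{j,i}$ be the line rule of order $2^{j-1}$ formed from the lines of these rounds, with its own abscissas. *All levels share the same flights.*

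On the block of rounds with $i_j=i$, the family $D_j(n)$ is affine in $n$ and involves only $Y^j_{i-5},\dots,Y^j_{i-1}$. The corresponding models are known when $W_{j,i}$ begins. A sampled device therefore receives at most five models and returns two vectors. For $i_j\le1$ we have $D_j(n)=0$, and its estimate is taken to be zero.

> **Algorithm 1.** Draw all lines and sample points in advance, and set $w^0=0$. If $N_0=N_d$, collect $\gamma_0=\nabla f(0)$. Otherwise let $\gamma_0$ be the average of $\nabla F_k(0)$ over $N_0$ independent draws from $(p_k)$. Put $\gamma_i=\gamma_0$ for $i<0$.
>
> For $t=0,\dots,T-1$, with $n=\lfloor t/m\rfloor$:
> 1. If $t=nm>0$, fly the lines of round $n-1$. For each window $W_{j,i}$ containing that round, every UAV aggregates its weighted samples of $D_j$.
> 2. If $t=i2^Jm>0$, tour all devices to obtain $\gamma_i=\nabla f(w^t)$.
> 3. If $t>0$, collect $\check\mu_t(G^t-G^{t-1})$.
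> 4. The BS sets $w^{t+1}=w^t-\eta g^t$, where
> $$g^t=\sum_{t'=1}^tc_{t,t'}\check\mu_{t'}(G^{t'}-G^{t'-1})+\sum_{j=1}^{J-1}\hat\mu_{j,i_j}(D_j(n))+(1+\vartheta_J)\gamma_{i_J-1}-\vartheta_J\gamma_{i_J-2}.\tag{3}$$
>
> Return $\hat w$ chosen uniformly from $w^0,\dots,w^{T-1}$.

## IV. Aggregation Error Derivation

**Theorem 1 (Line aggregation).** For every planar layout, all weights and every fixed $y$, the line rule of order $s$ satisfies
$$\mathbb E\hat\mu(y)=\mu(y),\qquad\mathbb E\|\hat\mu(y)-\mu(y)\|^2\le\frac{112}{m^2s^2}\|y\|_p^2.$$
Each line can be reached and flown in time at most $12\sqrt2R/(mv)$.

*Proof:* Take the chart of Lemma 1 and apply Lemma 2 in each square $U$. The rescaled function has squared norm $m^2\int_U\|\tilde y\|^2$. By independence and (1), the variance is at most $m^{-4}\cdot28s^{-2}\cdot4m^2\|y\|_p^2$. A line wraps around at most once. Its segments have total chart length at most $\sqrt2/m$, and reaching them takes at most two moves of that length. ∎

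**Lemma 1.** Every layout in a disk of radius $R$, with any weights, has a chart.

*Proof:* See Appendix A.

**Lemma 2.** For every $g\in L^2([0,1]^2;\mathbb R^d)$, we have $\mathbb E\hat I(g)=\int g$ and
$$\mathbb E\Big\|\hat I(g)-\int g\Big\|^2\le28s^{-2}\int\|g\|^2.$$

*Proof:* See Appendix B.

No spatial smoothness of the data is required. The variance is that of $s^2$ independent samples, whose tour would also have length of order $sR$. The advantage of lines is that one sequence of flights gives this accuracy for all $s$ at once.

The point rule is what makes the speedup in $N_u$ linear. It requires UAVs to arrive at fresh random positions much more often than any one of them can cross its square.

**Lemma 3.** The point rule is unbiased, with variance at most $4\|y\|_p^2/m$. A fleet of $32m^2$ UAVs can occupy the points of steps $1,\dots,T$, in that order, in expected flight time at most $16RT/(m^2v)$.

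*Proof:* See Appendix C.

## V. Performance Analysis

### A. Proof of Convergence

Without extrapolation, each of the $J$ levels could contribute an error of the same size. The following Littlewood–Paley type inequality shows that, with extrapolation, they share one budget.

**Lemma 4.** Let $y(n)$, $n\in\mathbb Z$, be a sequence in a Hilbert space that is constant for $n\le0$ and for all large $n$. Define $D_j$ as in Section III, with $Y^j_i=y(i2^j)$. Then
$$\sum_n\sum_{j\ge1}4^{-j}\|D_j(n)\|^2\le3712\sum_n\|y(n+1)-y(n)\|^2.$$

*Proof:* See Appendix D.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 with $\eta=1/(2300L)$ satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le\frac{4600L\Delta}T+\frac{\varepsilon^2}2 .$$
In particular, it is $\varepsilon$-accurate for $T=\lceil9200\Gamma\rceil$.

*Proof:* See Appendix E.

### B. Latency Analysis

**Theorem 3.** For every planar layout, all weights and $1\le N_u\le N_d$, the $\varepsilon$-accurate algorithm of Theorem 2 has $X_{\rm far}=0$ and
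$$\mathbb E\mathcal T\le\frac{CR}{vN_u}\big(\Gamma+\sqrt{N_0}\big),\qquad X\le C\big(\sqrt{N_d}\,\Gamma+N_0\big).$$

*Proof:* Let the subfleets move in turn, so that their times add.

There are at most $T/m$ line rounds. Each takes time $O(R/(mv))$ and at most $3m^2\sum_{j<J}2^{j-1}\le3m\sqrt{N_d}$ exchanges. The point rule takes expected time $O(RT/(m^2v))$ and at most $mT\le\sqrt{N_d}\,T$ exchanges.

Any $N$ points in the disk lie on a path of length $O(R\sqrt N)$ [15]. Cut such a path into $m^2$ equal arcs, one for each UAV, flown in alternating directions. There are at most $T/\sqrt{N_d}$ full tours, each with time $O(R\sqrt{N_d}/(m^2v))$ and $N_d$ exchanges. Start-up takes time $O(R\sqrt{N_0}/(m^2v))$ and at most $N_0$ exchanges.

Adding these costs and using $m^2\ge N_u/140$ proves the bounds. When one UAV performs all tasks, switching between them adds $O(R/v)$ per step. ∎

The converse allows much more than Algorithm 1 uses. The UAVs and BS may share all information instantly, choose routes adaptively and broadcast to all devices for free. Messages may have any length, and devices may query their oracles at any point and any time. We require only that the total number of oracle calls be at most $Q(d)=e^{o(d)}$ when the other parameters are fixed.

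**Theorem 4.** Let $\mathcal S_1,\dots,\mathcal S_{N_g}$ be $N_g\ge256$ disjoint groups of devices, each of weight at least $\beta/N_g$. Suppose that
$$\Gamma\ge C\sqrt{N_g}/\beta,\qquad\zeta\ge C\sqrt{N_g}\,\varepsilon/\beta.$$
Every $\varepsilon$-accurate algorithm has an instance, of sufficiently large dimension, on which
$$\mathbb EX\ge c\beta\sqrt{N_g}\,\Gamma.$$
If also $N_g\ge256N_u$ and different groups are at distance at least $2r+\delta$ for some $\delta>0$, then on this instance
$$\mathbb E[\mathcal D/\delta+X_{\rm far}]\ge c\beta\sqrt{N_g}\,\Gamma.\tag{4}$$

*Proof:* See Appendix F.

**Corollary 1 (Optimal flight time).** Let equally weighted devices form a binomial point process in the disk, as in [1], and let $r\le cR/\sqrt{N_u}$. With probability at least $1-CN_u/N_d$, the layout has the following property. Whenever $\Gamma\ge\max\{C\sqrt{N_u},\sqrt{N_0}\}$ and $\zeta\ge C\sqrt{N_u}\,\varepsilon$, the minimax expected flight time of $\varepsilon$-accurate algorithms that use only near exchanges is
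$$\Theta\Big(\frac{R}{vN_u}\cdot\frac{L\Delta}{\varepsilon^2}\Big).$$
If also $N_d\ge256$, $\Gamma\ge C\sqrt{N_d}$ and $\zeta\ge C\sqrt{N_d}\,\varepsilon$, then Algorithm 1 simultaneously attains the minimax number of exchanges, $\Theta(\sqrt{N_d}\,\Gamma)$.

*Proof:* The upper bounds are Theorem 3. Put $M=\lceil\sqrt{512N_u}\rceil$ and divide the inscribed square into $M^2$ cells. In each cell take the concentric square of half the side. These small squares are at least $R/(\sqrt2M)$ apart, and each contains a given device with probability $\theta=1/(2\pi M^2)$.

By Chebyshev's inequality, a small square has weight below $\theta/2$ with probability at most $4/(N_d\theta)$. By Markov's inequality, more than half of them do so with probability at most $8/(N_d\theta)=O(N_u/N_d)$.

Otherwise, when $r\le R/(8M)$, Theorem 4 applies with $N_g=\lceil M^2/2\rceil$, $\beta=1/(8\pi)$ and $\delta=R/(4M)$. It gives $\mathbb E\mathcal D\ge cR\Gamma$, and $\mathcal T\ge\mathcal D/(vN_u)$. For the number of exchanges, take each device as its own group. ∎

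**Corollary 2 (Three dimensions).** Place $N_d=M^3\ge256$ equally weighted devices on a cubic lattice of spacing $R/M$, and let one UAV move in space with radio range $r\le R/(4M)$. If $\Gamma\ge C\sqrt{N_d}$ and $\zeta\ge C\sqrt{N_d}\,\varepsilon$, every $\varepsilon$-accurate algorithm with only near exchanges has an instance on which $\mathbb E\mathcal D\ge cRN_d^{1/6}\Gamma$.

*Proof:* The proof of (4) uses only the triangle inequality of the ambient space. Apply it to single devices with $\beta=1$ and $\delta=R/(2M)$. ∎

## VI. Design Implications

*Number of UAVs.* In the regime of Corollary 1, the optimal flight time is inversely proportional to $N_u$. The fleet as a whole flies a constant number of diameters per gradient step, however many devices there are.

*Height.* The height affects flight time only through the footprint. Every $r\le cR/\sqrt{N_u}$ gives the same optimal order, while for $r\ge3R/\sqrt{N_u}$ a hovering grid covers the disk and no flight is needed. A larger footprint thus changes the order of the flight time only once the fleet can cover a constant fraction of the area.

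*Unreliable links.* Suppose that each attempt directly above a device succeeds with conditional probability at least $\mathcal P^{\rm edge}$. Algorithm 1 then makes $O((\sqrt{N_d}\,\Gamma+N_0)/\mathcal P^{\rm edge})$ edge attempts in expectation. Link failures cost airtime but do not change the iterates. Conversely, (4) shows that a fleet can save flight only by completing many far exchanges.

## VII. Conclusion

For smooth non-convex losses with exact gradients, every planar layout can be trained on with flight time $O(RL\Delta/(vN_u\varepsilon^2))$ after start-up. This is optimal for uniform layouts, small footprints and small $\varepsilon$. The constants are large, we report no simulations, and the lower bound is a worst case over high-dimensional losses. Clustered layouts can be easier, and we do not determine their individual optima. Stochastic local gradients are not treated.

## Appendix

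### A. Proof of Lemma 1

Translate the devices into $U=[0,2R]^2$. We may assume that their positions are distinct, since co-located devices can be merged and their set subdivided afterward. Following [11], minimize over $\psi\in\mathbb R^{N_d}$ the convex function
$$\frac1{4R^2}\int_U\max_k\big(\langle a,x_k\rangle-\psi_k\big)\,da+\sum_kp_k\psi_k .$$
It is unchanged by adding a constant to $\psi$, and it is at least $\sum_kp_k(\psi_k-\min_l\psi_l)$. Hence a minimizer exists. Ties in the maximum have area zero, so the function is differentiable. At a minimizer, the set $A_k\subset U$ where $k$ is the unique maximizer therefore has area $4R^2p_k$.

For $a\in A_k$ and $a'\in A_l$, adding the two maximality inequalities gives $\langle a-a',x_k-x_l\rangle\ge0$. Consequently
$$\|(x_k+a)-(x_l+a')\|\ge\|x_k-x_l\|.$$
The sets $B_k=(x_k+A_k)/(4R)\subset[0,1]^2$ are thus disjoint and have area $p_k/4$. The map equal to $x_k$ on $B_k$ is $4R$-Lipschitz on their union. Kirszbraun's theorem extends it to the square with the same constant. ∎

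### B. Proof of Lemma 2

For fixed $s$, the weights are bounded and each sample point is uniform on the square. So $g\mapsto\hat I(g)$ is continuous in mean square, and we may assume that $g$ has finitely many Fourier modes in $z$. Write $e(x)=\exp(2\pi\mathrm ix)$ and
$$g_\nu(\xi)=\int_0^1g(\xi,z)e(\nu z)\,dz,\qquad\hat g_\nu(x)=\int_0^1g_\nu(\xi)e(-x\xi)\,d\xi .$$

*Error from the lines.* Let $\bar I(g)$ be the mean of $\hat I(g)$ given the lines. For each $\xi$, it integrates $g$ against $\rho_1-\phi_1\rho_2+\phi_2\rho_3$. The definitions give
$$\rho_1-\phi_1\rho_2+\phi_2\rho_3-1=(\mathrm{Id}-\mathsf S)\rho_1^\circ-(\mathrm{Id}-\mathsf S)(\phi_1\rho_2^\circ)+\phi_2\rho_3^\circ .$$
Substitute the expansion $\rho_i^\circ=s^{-1}\sum_\ell\sum_{\nu\ne0}e(\nu(z-z_\ell(\xi)))$. This yields
$$\bar I(g)-\int g=\sum_{q=1}^3\frac{(-1)^{q-1}}{s^q}\sum_{\ell_1,\dots,\ell_q}\ \sum_{\boldsymbol\nu\in\mathcal N_q}e\Big(-\sum_i\nu_ib_{\ell_i}\Big)\,\hat g_{\nu_1+\dots+\nu_q}\Big(\sum_i\nu_ia_{\ell_i}\Big).$$
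Here $\ell_i$ ranges over group $i$, all $\nu_i$ are nonzero, and
$$\mathcal N_1=\{|\nu_1|>s\},\quad\mathcal N_2=\{|\nu_1|\le s<|\nu_1+\nu_2|\},\quad\mathcal N_3=\{|\nu_1|\le s,\ |\nu_1+\nu_2|\le s\}.$$

The exponential factors are distinct nontrivial characters of the offsets $(b_\ell)$. The terms are therefore centered and mutually orthogonal. The variable $\sum_i\nu_ia_{\ell_i}$ has density at most $1/\|\boldsymbol\nu\|_\infty$. Plancherel's theorem on $\mathbb R$ now gives
$$\mathbb E\Big\|\bar I(g)-\int g\Big\|^2\le\sum_\nu\|g_\nu\|_{L^2}^2\sum_{q=1}^3s^{-q}\sum_{\substack{\boldsymbol\nu\in\mathcal N_q\\ \nu_1+\dots+\nu_q=\nu}}\frac1{\|\boldsymbol\nu\|_\infty}.$$
Fix $\nu$ and bound the innermost sum.

- For $q=1$, it is at most $1/s$.
- For $q=2$, there are at most $2s$ terms, each with $\|\boldsymbol\nu\|_\infty>s/2$. The sum is at most $4$.
- For $q=3$, a term is determined by $(\nu_1,\nu_2)$, whose maximum norm is some $u\le2s$. At most $8u$ pairs have norm $u$, so the sum is at most $16s$.

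By Parseval's identity, the total is at most $21s^{-2}\int\|g\|^2$.

*Error from the abscissas.* Orthogonality of the same characters gives, at every $(\xi,z)$,
$$\mathbb E\phi_1^2=2s/s=2,\qquad\mathbb E\phi_2^2=(2s)^2/s^2=4.$$
The height of a line in group 2 or 3 is uniform and independent of $\phi_1$ or $\phi_2$, respectively. Given the lines, the samples are independent. The expected conditional variance is therefore at most $s^{-4}\cdot s^2(1+2+4)\int\|g\|^2$. Adding the two errors gives the constant $28$. ∎

### C. Proof of Lemma 3

Independence and (1) give unbiasedness and a variance of at most $m^{-1}\int\|\tilde y\|^2=4\|y\|_p^2/m$.

Measure time in units of $4R/v$, so that UAVs can follow chart paths at unit speed. Split the steps into epochs of $m^2$ steps, and allow time $m^{-2}$ between consecutive steps. Fix a row and an epoch, and let $\xi_t$ be the abscissa of its point at step $t$. Define a strict partial order by
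$$t\prec t'\iff t'-t\ge m^2|\xi_t-\xi_{t'}|+m .$$
The row has height $1/m$, so one UAV can serve any chain. By Dilworth's theorem [16], the number of chains needed to cover the epoch equals the size of its largest antichain.

Put $K=32m$. List an antichain of size $K$ as $t_1,\dots,t_K$ in increasing order of abscissa. Incomparability of neighbors gives
$$\sum_{a<K}|t_{a+1}-t_a|\le m^2+Km=33m^2=:V.$$
At most $m^22^{K-1}\binom V{K-1}$ sequences of distinct indices satisfy this inequality. Each has increasing abscissas with probability $1/K!$. Such an antichain thus exists with probability at most
$$\frac{K(2V)^K}{(K!)^2}\le K\Big(\frac{2\mathrm e^2V}{K^2}\Big)^K\le K2^{-K}.$$

So $32m$ UAVs per row suffice in all rows, except with probability $32m^22^{-32m}$. In the exceptional case, use one UAV per row and allow time $\sqrt2$ per step. The expected time per step is at most $2m^{-2}$.

Repositioning takes time at most $\sqrt2$ before each epoch after the first. The expected total is at most $(2+\sqrt2)T/m^2\le4T/m^2$. The schedule uses future sample positions, but it does not affect the estimates. ∎

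### D. Proof of Lemma 4

Let $Z^j_i=Y^j_{i+1}-2Y^j_i+Y^j_{i-1}$. For a round $n$, put $a=2\lfloor i_j/2\rfloor-2$ and $\theta=n2^{-j}-a\in[2,4)$. Subtracting the two extrapolations gives
$$D_j(n)=\theta\big(Z^j_a+\tfrac12Z^j_{a-1}\big)+\mathbb 1\{i_j\text{ odd}\}\,(\theta-1)Z^j_{a+1}.$$
Hence $\|D_j(n)\|^2\le29\sum_{|i-a|\le1}\|Z^j_i\|^2$. Each even $a$ serves $2^{j+1}$ rounds, and each $i$ lies in at most two of these triples. The left side of the lemma is therefore at most $116S$, where
$$S=\sum_{j\ge0}2^{-j}\sum_i\|Z^j_i\|^2.$$
This sum is finite: for large $j$, only $Z^j_0$ and $Z^j_1$ can be nonzero, and they are bounded.

Let $S_{\rm o}$ be the part of $S$ with $i$ odd, and put $E_j=2^{-j}\sum_i\|Y^j_{i+1}-Y^j_i\|^2$. The parallelogram law gives
$$E_j-E_{j+1}=2^{-j-1}\sum_{i\text{ odd}}\|Z^j_i\|^2,$$
so $S_{\rm o}\le2E_0$. For even indices, use the identity
$$2Z^j_{2i}=Z^{j+1}_i-Z^j_{2i-1}-Z^j_{2i+1}.$$
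Minkowski's inequality gives $\sqrt{S-S_{\rm o}}\le\sqrt{S/2}+\sqrt{S_{\rm o}}$. Squaring, we get $S-S_{\rm o}\le\frac34S+3S_{\rm o}$. Thus $S\le16S_{\rm o}\le32E_0$, and $116\cdot32=3712$. ∎

### E. Proof of Theorem 2

Put $\mathcal E=\sum_{t<T}\mathbb E\|w^{t+1}-w^t\|^2$. Assumption 1 gives $\|G^t-G^{t'}\|_p\le L\|w^t-w^{t'}\|$. Applying $\mu$ to (2) and subtracting from (3) writes $g^t-\nabla f(w^t)$ as a sum of three errors.

*Point error.* Condition on the start-up sample and on all line randomness. The iterate $w^{t'}$ depends only on points of steps before $t'$. So the errors $(\check\mu_{t'}-\mu)(G^{t'}-G^{t'-1})$ are martingale differences. Each appears in at most $6m$ steps, with coefficient at most $2$ in absolute value. By Lemma 3, the mean square of the point error, summed over $t$, is at most
$$6m\cdot4\cdot\frac4mL^2\mathcal E=96L^2\mathcal E.$$

*Line error.* Let $\mathcal F_n$ be generated by the start-up sample, all point samples, and the lines and abscissas of rounds before $n$. Then $w^{nm}$ is $\mathcal F_n$-measurable.

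Fix $n$ and a level $j$ with $i_j\ge2$. The family $D_j(n)$ is $\mathcal F_{(i_j-1)2^j}$-measurable, and $\hat\mu_{j,i_j}$ is independent of this $\sigma$-field. For $j'>j$, the window $W_{j',i_{j'}}$ ends before round
$$i_{j'}2^{j'}-2^{j'-1}\le(i_j-1)2^j.$$
The error at level $j'$ is thus measurable with respect to the same $\sigma$-field. It follows that the errors of different levels in round $n$ are orthogonal. By Theorem 1, their sum has mean square at most
$$\frac{448}{m^2}\sum_j4^{-j}\,\mathbb E\|D_j(n)\|_p^2.$$

Apply Lemma 4 to $y(n)=G^{nm}$, held constant after the last round. Cauchy–Schwarz within each round gives $\sum_n\mathbb E\|y(n+1)-y(n)\|_p^2\le mL^2\mathcal E$. Each round has at most $m$ steps, so the total line error is at most $448\cdot3712\,L^2\mathcal E$.

*Start-up error.* The last two terms of (3) differ from $\mu(P_J(n))$ by at most $2\|\gamma_0-\nabla f(0)\|$. By the choice of $N_0$, we have $\mathbb E\|\gamma_0-\nabla f(0)\|^2\le\varepsilon^2/24$.

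Combining the three errors with $\|a+b+c\|^2\le3(\|a\|^2+\|b\|^2+\|c\|^2)$ gives
$$\sum_{t<T}\mathbb E\|g^t-\nabla f(w^t)\|^2\le5\cdot10^6L^2\mathcal E+T\varepsilon^2/2.\tag{5}$$
Smoothness and polarization give
$$f(w^{t+1})\le f(w^t)-\frac\eta2\|\nabla f(w^t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|w^{t+1}-w^t\|^2+\frac\eta2\|g^t-\nabla f(w^t)\|^2.$$
Sum over $t$, take expectations and insert (5). The coefficient of $\mathcal E$ is nonpositive because $2300-1>5\cdot10^6/2300$. Dividing by $\eta T/2$ proves the theorem. ∎

### F. Proof of Theorem 4

Write $N=N_g$. Let $K=\lfloor c_0\beta\Gamma/\sqrt N\rfloor$, where $c_0$ is fixed below. The hypothesis on $\Gamma$ makes $K\ge1$.

*1) The hard instance.* Write $w=(w_1,\dots,w_K)$ with $w_i\in\mathbb R^q$. Draw independent uniform vectors $\sigma_{i,a}\in\{\pm q^{-1/2}\}^q$ for $i\le K$ and $a\le N$. Put
$$u_i=N^{-1/2}\sum_a\sigma_{i,a},\qquad\pi(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad\alpha_i(w)=\langle u_i,\pi(w_i)\rangle .$$
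Let $\mathcal A$ be the event that $|\langle\sigma_{i,a},\sigma_{i,a'}\rangle|\le1/(10N)$ for all $i$ and all $a\ne a'$. By Hoeffding's inequality, its probability tends to one as $q\to\infty$. On $\mathcal A$ we have $0.9\le\|u_i\|^2\le1.1$. Moreover, any partial sum of $u_i$ with at most $N/64$ terms has norm at most $\sqrt{1.1/64}<3/16$.

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. With $\Psi_0=1$ and $\Psi_i=\Psi(\alpha_i)$, define
$$H_a(w)=\frac{\|w\|^2}8-\sum_{i=1}^K\Psi_{i-1}\Big(2+\sqrt N\langle\sigma_{i,a},\pi(w_i)\rangle\Big).$$
Their average is
$$H(w)=\frac{\|w\|^2}8-\sum_{i=1}^K\Psi_{i-1}(2+\alpha_i).$$
The first two derivatives of $\pi$ have dimension-free bounds, and each summand involves at most two consecutive blocks. So on $\mathcal A$, each $H_a$ is $C_1\sqrt N$-smooth for an absolute constant $C_1$, and $H(0)-\inf H\le4K$.

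We claim that on $\mathcal A$, for an absolute constant $c_1>0$,
$$\alpha_K(w)<1/2\ \Longrightarrow\ \|\nabla H(w)\|\ge c_1.\tag{6}$$
Take the first $i$ with $\alpha_i<1/2$. Then $\Psi_{i-1}=1$, and
$$\nabla_{w_i}H=\frac{w_i}4-A\,\frac{u_i-\alpha_i\pi(w_i)}{\sqrt{1+\|w_i\|^2}}$$
for some $A\in[1,\,1+4\sup\Psi']$. This vector can vanish only if $w_i=\tau u_i/\|u_i\|$ with $\tau(1+\tau^2)^{3/2}=4A\|u_i\|>3.6$. That forces $\tau>1$, and hence $\alpha_i>0.9/\sqrt2>1/2$.

The norm of the displayed vector depends continuously on $A$, $\|u_i\|$ and the components of $w_i$ along and across $u_i$. It tends to infinity with $\|w_i\|$, uniformly in the other parameters. Compactness on the region $\alpha_i\le1/2$ proves (6).

Let $\bar p_a\ge\beta/N$ be the weight of $\mathcal S_a$. Set $\Lambda=\beta L/(C_1\sqrt N)$ and $\lambda=2\varepsilon/(c_1\Lambda)$. Give each device of $\mathcal S_a$ the loss
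$$F_k(w)=\frac{\Lambda\lambda^2}{N\bar p_a}H_a(w/\lambda),$$
and give all other devices the zero loss. Then $f(w)=\Lambda\lambda^2H(w/\lambda)$.

On $\mathcal A$, every $F_k$ is $L$-smooth. The initial gap is at most $4K\Lambda\lambda^2\le\Delta$ if $c_0=c_1^2/(16C_1)$. Also $\|\nabla F_k(0)\|\le2\sqrt N\varepsilon/(c_1\beta)$, so Assumption 2 holds. By (6), $\|\nabla f(w)\|\ge2\varepsilon$ whenever $\alpha_K(w/\lambda)<1/2$.

*2) Every stage needs many groups.* A device's oracle calls can be postponed to its next exchange, because they depend only on its own randomness, earlier answers and messages from the UAVs or BS. Calls with no later exchange can be dropped. We may therefore regard the algorithm as one controller that calls an oracle only during an exchange with its device. Simultaneous exchanges are put in any order. Channel outcomes are included in the controller's randomness.

Put $b=\lfloor N/64\rfloor$. Divide the calls into consecutive stages, each ending with the call that brings the number of distinct groups called in that stage to $b$.

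Consider an auxiliary run. In stage $i$, a call to group $a$ is answered with the terms of index greater than $i$ deleted from $H_a$. This answer is determined by $\sigma_{i,a}$ and the vectors of earlier stages, which we regard as revealed. Stop this run at the output or at the end of stage $K$, and permit at most $Q$ calls.

Suppose that a query or output $w$ is chosen in stage $i$, and let $i'\ge i$. Fewer than $b$ terms of $u_{i'}$ have been revealed. Given the past, the remaining terms are still independent uniform sign vectors. By Hoeffding's inequality, their contribution to $\alpha_{i'}(w/\lambda)$ is at least $1/16$ with probability at most $\exp(-q/512)$. On $\mathcal A$, the revealed terms contribute less than $3/16$.

Since $Q(Kq)=e^{o(q)}$, a union bound shows the following for large $q$. With probability at least $3/4$, the event $\mathcal A$ holds and all these values of $\alpha_{i'}$ are below $1/4$. The deleted terms then vanish near every query, so the true run agrees with the auxiliary run.

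On this event, an output made before stage $K$ ends has gradient norm at least $2\varepsilon$. By $\varepsilon$-accuracy and Markov's inequality, this has probability at most $1/4$. So with probability at least $1/2$, $\mathcal A$ holds and the true run completes $K$ stages. By averaging, some fixed instance in $\mathcal A$ forces $K$ stages with probability at least $1/2$.

*3) The cost of a stage.* At most one exchange continues from the preceding stage. Each completed stage thus contains the beginnings of exchanges with at least $b-1\ge N/128$ distinct groups. Hence $\mathbb EX\ge KN/256$.

Now assume the separation condition. A UAV that makes near exchanges with $l$ distinct groups during a stage flies at least $(l-1)\delta$ during that stage. If $\mathcal D_i$ is the distance flown in stage $i$ and $X_{{\rm far},i}$ is the number of far exchanges begun in it, then
$$\mathcal D_i/\delta+X_{{\rm far},i}\ge N/128-N_u\ge N/256 .$$
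Therefore $\mathbb E[\mathcal D/\delta+X_{\rm far}]\ge KN/512$. Since $K\ge c_0\beta\Gamma/(2\sqrt N)$, both assertions follow. ∎
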